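# Solving Stochastic Minty Games to Global Equilibrium with Best-Response Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex-nonconcave min-max problems under the (weak) Minty condition, the standard complexity results bound the residual, which can vanish far from every Nash equilibrium. We show that the duality gap can also be made small, given an oracle for approximate best responses. The operator is Lipschitz, the constraint sets may be unbounded, and the variance may grow quadratically. On unbounded sets, deviations are limited to a prescribed radius.

Under the Minty condition, we find a pure strategy pair with expected gap $\varepsilon$ from $O(\varepsilon^{-2})$ best responses and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ stochastic gradients, independently of the dimension. In high dimension, and for responses of accuracy proportional to $\varepsilon$, both bounds are optimal, including the squared logarithm. Under the weak Minty condition with any $\rho<1/L$, we control the gap of the saddle envelope with $\widetilde O(\varepsilon^{-1})$ best responses for the envelope and $\widetilde O(\varepsilon^{-2})$ stochastic gradients in expectation. These exponents are optimal as well. For Minty games whose players choose from boxes of fixed dimension, we obtain approximate global pure equilibria in polynomial time without a best-response oracle.

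## 1 Introduction

We study the problem
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x,y)+h_1(x)-h_2(y),\tag{1.1}$$
where $f$ is smooth, with no convexity or concavity, and $h_1,h_2$ are proper, closed and convex. Write $z=(x,y)$, $Z=X\times Y$, $G=(\nabla_xf,-\nabla_yf)$ and $r(z)=h_1(x)+h_2(y)$. We also consider $n$-player games, where player $i$ minimizes a smooth loss $f_i$ over $Z_i$ and $G=(\nabla_1f_1,\dots,\nabla_nf_n)$.

The weak Minty condition [12, 24] asks for a point $z^\star\in Z$ such that
$$\langle u,w-z^\star\rangle\ge-\rho\|u\|^2\quad\text{whenever }u\in(G+\partial r)(w).\tag{wMVI}$$
By the *Minty case* we mean that $\rho=0$ and $r$ is the indicator of $Z$. Then $\langle G(w),w-z^\star\rangle\ge0$ on $Z$.

**Residual and gap.** For $L$-Lipschitz $G$ and $\rho<1/L$, Alacaoglu and Kim [3] make the expected residual $\operatorname{res}(z)=\operatorname{dist}(0,(G+\partial r)z)$ smaller than $\sqrt\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ stochastic gradients of unbounded variance. They choose the residual on the grounds that the duality gap is unavailable without convexity.

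However, the residual need not detect equilibria. For every smooth $\varphi$, the payoff $f(x,y)=\varphi(xy)$ on $[-1,1]^2$ satisfies $\langle G(z),z\rangle=0$, so it is in the Minty case. If $0$ is a local minimizer of $\varphi$, then $(0,1)$ has zero residual and is even a local Nash equilibrium. Yet the first player can gain $\varphi(0)-\min_{[-1,1]}\varphi$.

We therefore measure the total gain from unilateral deviations of length at most $R$:
$$\operatorname{Gap}_R(z)=\sum_{i=1}^n\Big[f_i(z)-\min_{z_i'\in Z_i,\ \|z_i'-z_i\|\le R}f_i(z_i',z_{-i})\Big].\tag{1.2}$$
The radius $R$ need not be small. If it bounds the diameters of the $Z_i$, then (1.2) vanishes exactly at global pure Nash equilibria. For $f_1=-f_2=f$, it is then the usual duality gap.

**Deviations.** A *deviation oracle* $\mathcal D$ is any randomized procedure that maps $z\in Z$ to a point $z'\in Z$ with $\|z'-z\|\le R$. Its *gain* is
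$$W_G(z,z')=\int_0^1\langle G(z+t(z'-z)),\,z-z'\rangle\,dt.\tag{1.3}$$
If only player $i$ moves, then $W_G(z,z')=f_i(z)-f_i(z')$. A *$\delta$-best response* attains the corresponding minimum in (1.2) up to expected error $\delta$. If $\mathcal D$ returns a $\delta$-best response of a uniformly random player, then
$$\operatorname{Gap}_R(z)\le n\big(\mathbb E\,W_G(z,\mathcal D(z))+\delta\big).\tag{1.4}$$
Our stochastic algorithms make the expected gain small for every $\mathcal D$. Thus $\mathcal D$ may be a global solver, a local method or a heuristic.

**Role of $\rho$.** For $\rho>0$, Nash equilibria need not exist. For example, $xy-\frac c2x^2+\frac c2y^2$ with $c>0$ has none on $\mathbb R^2$, although it satisfies (wMVI) with $\rho L=c/\sqrt{1+c^2}$. We then use the saddle envelope [14],
$$f_\eta(x,y)=\min_u\max_v\ \mathcal L(u,v)+\tfrac1{2\eta}\|u-x\|^2-\tfrac1{2\eta}\|v-y\|^2,\qquad \rho<\eta<1/L.$$
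Let $\operatorname{Gap}^\eta_R$ denote (1.2) for the zero-sum game with payoff $f_\eta$ on $Z$. It measures the gain from a deviation when the opponent may answer with a proximal step, as in the proximal equilibria of [13]. This gap vanishes at $z^\star$ and controls the residual (Fact A.3). We set $f_0=f$.

**Notation.** We write $P_Z$ for the projection onto $Z$, and *sfo* for a call to the stochastic first-order oracle. The notation $O(\cdot)$ hides absolute constants in theorem statements, and $\widetilde O(\cdot)$ also hides logarithms.

### 1.1 Assumptions

**Assumption 1.** The set $Z\subseteq\mathbb R^d$ is closed and convex, and contains $\operatorname{dom}r$ and the initial point $z_0$. The operator $G$ is $L$-Lipschitz on $Z$. Condition (wMVI) holds with $\|z_0-z^\star\|\le D$.

**Assumption 2.** Each sfo call at $z\in Z$ uses fresh randomness and returns $\widetilde G(z)$ with
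$$\mathbb E\widetilde G(z)=G(z),\qquad \mathbb E\|\widetilde G(z)-G(z)\|^2\le\sigma^2+B^2\|z-z_0\|^2.$$

These are the assumptions of [3, Sections 2 and 3], needed here only on $Z$. Throughout, $0<\varepsilon\le L\min\{R,D\}^2$.

### 1.2 Contributions and Comparisons

- Section 2 treats the Minty case. For every deviation oracle, a variant of stochastic extragradient reaches expected gain $\varepsilon$ with $O(\varepsilon^{-2})$ deviations and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ sfo calls.
- Section 3 covers all $\rho<1/L$ and general regularizers. The guarantee is for the envelope and uses $\widetilde O(\varepsilon^{-1})$ deviations.
- Section 4 shows that, in the Minty case with exact values and gradients, $O(d\log(1/\varepsilon))$ rounds of best responses suffice.
- Section 5 proves lower bounds for randomized algorithms. They match the leading terms of Section 2 up to constants. They also match the dependence on $\varepsilon$ in Section 3 and on $d$ in Section 4, up to logarithms.

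| | Structure | Guarantee | Best responses | Gradients |
|---|---|---|---|---|
| [19] | convex-concave, bounded | gap $\varepsilon$ | none | $O(\varepsilon^{-2})$ |
| [3] | $\rho<1/L$ | residual $\sqrt\varepsilon$ | none | $\widetilde O(\varepsilon^{-2})$ |
| [5] | Minty, no noise | first-order | none | $\operatorname{poly}(d,\log\frac1\varepsilon)$ |
| [1, 26] | zero-sum, bounded | mixed equilibrium | $\operatorname{poly}(d,1/\varepsilon)^\dagger$ | none |
| Thm. 2.1 | Minty | gap $\varepsilon$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$ |
| Thm. 3.1 | $\rho<1/L$ | envelope gap $\varepsilon$ | $\widetilde O(\varepsilon^{-1})$ | $\widetilde O(\varepsilon^{-2})$ |
| Thm. 4.1 | Minty, no noise | gap $\varepsilon$ | $O(d\log\frac1\varepsilon)$ | $\widetilde O(d)$ |

*Table 1: Two-player results. $^\dagger$Responses to perturbed mixtures of strategies.*

**Discussion about Table 1.** It is classical that Minty points are globally optimal [10, 23]. But the algorithms for Minty problems find stationary points, which need not be Minty points. Recent work improves the residual complexity of monotone problems [2, 18], and other work targets local Nash or local minimax points [15, 17, 22]. Optimization oracles give mixed equilibria at dimension-dependent rates [1, 26], while best responses alone are known to be of limited use in general games [16].

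To our knowledge, no complexity bound for global pure equilibria of nonconvex games was known under (wMVI), even with best responses and $\rho=0$. Our results are reductions to single-agent optimization, which can itself be hard. Theorem 5.1 shows that, in general, the oracle cannot be dropped.

## 2 Results with Extragradient

### 2.1 Algorithmic Ideas

In the Minty case, every $p\in Z$ gives a halfspace containing $z^\star$, a fact used in [5, 25]. We need a halfspace that a profitable deviation from $z$ to $z'$ forces $z$ to violate. For $p_t=z+t(z'-z)$, the Minty condition gives
$$\langle G(p_t),z-z^\star\rangle\ge t\,\langle G(p_t),z-z'\rangle.\tag{2.1}$$
The right side vanishes at $t=0$, which is the choice made by extragradient [20]. For an interior best response it also vanishes at $t=1$, the choice made when training against a best response [21].

Dividing (2.1) by $t$ and integrating produces exactly the gain (1.3). We therefore sample $t$ from the density
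$$\pi_\tau(t)=\frac1{\Lambda(t+\tau)}\ \text{ on }[0,1],\qquad\Lambda=\log(1+1/\tau).\tag{2.2}$$
Random points on a segment are used in [11] to turn gradients into function differences. Here the logarithmic weighting is what makes this compatible with (2.1).

**Algorithm 1.** For $k=0,\dots,K-1$:

1. Let $g_k$ average $b$ samples of $\widetilde G(z_k)$, and set $w_k=P_Z(z_k-\gamma g_k)$.
2. Obtain $w_k'=\mathcal D(w_k)$, and draw $t_1,\dots,t_b$ independently from $\pi_\tau$.
3. Set $\widehat g_k=\frac1b\sum_{j}\widetilde G(w_k+t_j(w_k'-w_k))$ and $z_{k+1}=P_Z(z_k-\gamma\widehat g_k)$.

Output $z^{\rm out}=w_{\hat k}$, where $\Pr(\hat k=k)\propto(1+2/K)^{-k}$.

### 2.2 Complexity Analysis

**Theorem 2.1.** *Let Assumptions 1 and 2 hold in the Minty case. For every deviation oracle, Algorithm 1 with parameters (B.1) satisfies $\mathbb E\,W_G(z^{\rm out},\mathcal D(z^{\rm out}))\le\varepsilon$. It uses $O(L^2R^2D^2/\varepsilon^2)$ deviations and*
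$$O\left(\frac{(\sigma^2+B^2D^2)D^2}{\varepsilon^2}\Lambda^2+\frac{(L^2+B^2)R^2D^2}{\varepsilon^2}\Lambda\right)$$
*sfo calls, where $\Lambda=\log(1+16LR^2/\varepsilon)$. In an $n$-player game with $\delta$-best responses, it gives $\mathbb E\operatorname{Gap}_R(z^{\rm out})\le n(\varepsilon+\delta)$.*

**Remark 2.2.** For convex-concave problems on a set of diameter $D$, the noise term is $\sigma^2D^2/\varepsilon^2$ [19]. Replacing convexity by the Minty condition and best responses multiplies this term by only $\Lambda^2$. Unlike those of [3], our parameters use $\sigma$ and $D$.

When each strategy set has low dimension, gradients suffice to implement the oracle. The joint dimension may still be large.

**Corollary 2.3.** *Fix $m$, and consider an $n$-player game with $Z_i=[0,1]^m$ that satisfies Assumptions 1 and 2 in the Minty case. A pure profile with expected global gap at most $\varepsilon$ can be computed from $\widetilde G$ alone, with $\operatorname{poly}(n,L,B,\sigma,1/\varepsilon)$ sfo calls and real-number operations.*

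## 3 Results with MLMC

### 3.1 Algorithmic Ideas

Fix $\eta\in(\rho,1/L)$. Let $J=(\mathrm{Id}+\eta(G+\partial r))^{-1}$ and $F=(\mathrm{Id}-J)/\eta$. Since $F(p)\in(G+\partial r)(J(p))$, condition (wMVI) gives
$$\langle F(p),p-z^\star\rangle\ge(\eta-\rho)\|F(p)\|^2.\tag{3.1}$$
For (1.1), $F$ is the operator of the game $f_\eta$, so the idea of Section 2 applies to it. The positive right side of (3.1) allows a constant step size, which reduces the number of deviations.

We estimate $F$ by multilevel Monte Carlo (MLMC), following [3, 4, 7]. The method below is the inexact fixed-point iteration of [3, 4], with $F$ evaluated at a point displaced toward the deviation.

**Algorithm 2.** For $k=0,\dots,K-1$:

1. Obtain $z_k'=\mathcal D(z_k)$, draw $t\sim\pi_\tau$, and set $p_k=z_k+t(z_k'-z_k)$.
2. Compute the estimate $\widehat F_k$ of $F(p_k)$ from Lemma C.1.
3. Set $z_{k+1}=P_Z(z_k-\gamma\widehat F_k)$.

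Output $z^{\rm out}=z_{\hat k}$, with $\hat k$ as in Algorithm 1.

### 3.2 Complexity Analysis

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $0\le\rho<\eta<1/L$. Put $\beta=\eta-\rho$ and $\kappa=1/(1-\eta L)$. For every deviation oracle, Algorithm 2 with parameters (C.1) satisfies $\mathbb E\,W_F(z^{\rm out},\mathcal D(z^{\rm out}))\le\varepsilon$. It uses*
$$O\left(\frac{D^2}{\beta\varepsilon}\log\Big(1+\frac{R^2}{\beta\varepsilon}\Big)\right)$$
*deviations, and its expected number of sfo calls is*
$$\widetilde O\left(\kappa^3\left[\frac{(1+\eta^2B^2)D^2}{\beta\varepsilon}+\frac{(\sigma^2+B^2(D^2+R^2))D^2}{\varepsilon^2}\right]\right).$$
*For (1.1), with $\delta$-best responses for $f_\eta$, it gives $\mathbb E\operatorname{Gap}^\eta_R(z^{\rm out})\le2(\varepsilon+\delta)$.*

**Remark 3.2.** By Fact A.3, an envelope gap of $\varepsilon$ at $z$ gives a residual of order $\sqrt{\varepsilon/\eta}$ at $J(z)$. So the sfo budget that [3] spends on stationarity has the same order in $\varepsilon$, up to logarithms, as the budget needed here. With bounded variance, $R$ enters only through logarithms.

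## 4 Results with Cutting Planes

### 4.1 Algorithmic Ideas

With exact function values, bisection finds a single $t$ at which the right side of (2.1) is positive. This separates $z$ from a ball around $z^\star$. Separation with a margin is the mechanism that [5] uses to compute first-order solutions. We obtain the margin from a global deviation.

### 4.2 Complexity Analysis

**Theorem 4.1.** *Let Assumption 1 hold in the Minty case for an $n$-player game. Assume exact evaluations of $G$ and the $f_i$, and deterministic $\delta$-best responses. Put $M=\|G(z_0)\|+L(2D+R)$ and $\Gamma=\log(2M^2RD/\varepsilon^2)$.*

*A point with $\operatorname{Gap}_R(z)\le n(\varepsilon+\delta)$ can be found in $O(d\Gamma)$ rounds of the center-of-gravity method, or $O(d^2\Gamma)$ rounds of the ellipsoid method. Each round uses at most one best response per player, one projection and $O(n+\Gamma)$ evaluations.*

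**Corollary 4.2.** *In this setting, let each $Z_i$ be a unit Euclidean ball, and let each $f_i$ be a possibly indefinite quadratic in $z_i$. Without a best-response oracle, global gap $\varepsilon$ is reached with a number of evaluations and real-number operations polynomial in $d$ and $\log(2+(1+L+\|G(z_0)\|)/\varepsilon)$.*

## 5 Lower Bounds

Fix $\eta\in[0,1/L)$. An algorithm may be randomized and adaptive, and its queries and output lie in $Z$. It *succeeds* if $\operatorname{Gap}^\eta_R(z^{\rm out})\le\varepsilon$ with probability at least $1/2$ on every instance.

The hard instances are smooth zero-sum games on compact sets that satisfy Assumption 1 in the Minty case, and hence for every $\rho\ge0$. Below, $c,C>0$ are absolute constants and $\varepsilon\le cL\min\{R,D\}^2$.

**Theorem 5.1.** *Let $d\ge C$. Suppose an algorithm succeeds using $(\varepsilon/8)$-best responses for $f_\eta$ and at most $e^{d/32}$ exact evaluations of $(f,G)$. Then its worst-case number of best responses is at least*
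$$c\min\left\{d,\ \frac{L^2R^2D^2}{\varepsilon^2},\ \frac{D^2}{\eta\varepsilon}\right\}.$$
*For $\eta=0$, the last term is omitted, and the bound holds even for exact best responses.*

**Theorem 5.2.** *Let*
$$N_\star=\frac{(\sigma^2+B^2D^2)D^2}{\varepsilon^2}\log^2\frac{LR^2}\varepsilon,\qquad d\ge C\log(2+N_\star).$$
*Suppose an algorithm succeeds using an oracle satisfying Assumption 2 and any number of $(\varepsilon/8)$-best responses for $f_\eta$. Then its worst-case number of sfo calls is at least $cN_\star$.*

The first construction hides many profitable deviations in separate cones, so that each best response exposes only a few. The second spreads a gain of $\varepsilon$ over about $\log(LR^2/\varepsilon)$ length scales. A drift of size about $\varepsilon/(D\log(LR^2/\varepsilon))$ then restores the Minty condition, and the noise hides this drift. By Markov's inequality, our upper bounds meet the success criterion after a change of constants.

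**Remark 5.3.** Existence of a pure equilibrium cannot replace (wMVI). Appendix E.3 gives a game with a pure equilibrium that requires $e^{\Omega(d)}$ evaluations, even with unlimited exact best responses.

## 6 Conclusions

Under the Minty condition, computing a global pure equilibrium reduces to single-agent optimization, and we determined the cost of this reduction in high dimension. Under (wMVI), the reduction applies to the saddle envelope for all $\rho<1/L$. The sharp logarithms and the sharp dependence on $1-\rho L$ in Theorem 3.1 remain open. We also do not know whether exact best responses can lower the sfo complexity, since Theorem 5.2 uses approximate ones.

## A Preliminaries

**Lemma A.1.** *Let $H:Z\to\mathbb R^d$ be continuous, $z,z'\in Z$, $t\sim\pi_\tau$ and $p=z+t(z'-z)$. Then $\mathbb Et\le1/\Lambda$, $\mathbb Et^2\le1/(2\Lambda)$, and*
$$\mathbb E\langle H(p),z-z^\star\rangle=\mathbb E\langle H(p),p-z^\star\rangle+\frac{W_H(z,z')}\Lambda-\tau\,\mathbb E\langle H(p),z-z'\rangle.$$

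*Proof.* The moment bounds follow from $t\pi_\tau(t)\le1/\Lambda$. For the identity, write $z-p=(t+\tau)(z-z')-\tau(z-z')$ and use $(t+\tau)\pi_\tau(t)=1/\Lambda$. ∎

**Lemma A.2.** *Suppose that $a_k\ge0$ and $a_{k+1}+c_k\le(1+2/K)a_k+s$ for $0\le k<K$. Then $\mathbb Ec_{\hat k}\le e^2a_0/K+s$.*

*Proof.* Multiply by $\theta_k=(1+2/K)^{-k-1}$ and sum to get $\sum_k\theta_kc_k\le a_0+s\sum_k\theta_k$. Divide by $\sum_k\theta_k\ge Ke^{-2}$. ∎

For $0<\eta<1/L$, the map $w\mapsto\operatorname{prox}_{\eta r}(p-\eta G(w))$ is a contraction of $Z$. Its fixed point is $J(p)$. Hence $J$ and $F$ are well defined and Lipschitz.

**Fact A.3.** *Consider (1.1) under Assumption 1, with $\rho<\eta<1/L$.*

1. *We have $F=(\nabla_xf_\eta,-\nabla_yf_\eta)$ and $\operatorname{Gap}^\eta_R(z^\star)=0$.*
2. *For $z\in Z$, we have $\operatorname{res}(J(z))\le\|F(z)\|$ and $\operatorname{Gap}_R^\eta(z)\ge\frac12\min\{\eta\|F(z)\|^2,R\|F(z)\|\}$.*
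3. *If $r$ is the indicator of $Z$ and $\|G\|\le M$ on $Z$, then $|f_\eta-f|\le\eta M^2/2$ on $Z$.*

*Proof.* The problem defining $f_\eta(z)$ is strongly convex-concave, with saddle point $J(z)$. Keeping its first or its second component fixed gives
$$f_\eta(x',y)\le f_\eta(z)+\langle F_x(z),x'-x\rangle+\tfrac1{2\eta}\|x'-x\|^2,$$
$$f_\eta(x,y')\ge f_\eta(z)-\langle F_y(z),y'-y\rangle-\tfrac1{2\eta}\|y'-y\|^2.$$
Exchanging the two points and using continuity of $F$ gives the gradient formula (see also [14]). By (3.1), the integrand of $W_F(z^\star,z')$ is nonpositive. This proves (1).

The first claim of (2) holds because $F(z)\in(G+\partial r)(J(z))$. For the second, assume $F(z)\neq0$ and insert $(x',y')=z-sF(z)$ above, with $s=\min\{\eta,R/\|F(z)\|\}$. This point is feasible, since it lies between $z$ and $J(z)$.

For (3), choosing $u=x$ gives $f_\eta(z)\le f(z)+\max_{s\ge0}(Ms-s^2/(2\eta))$. The lower bound is symmetric. ∎

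## B Proofs for Section 2

**Proof of Theorem 2.1.** Set $\tau=\varepsilon/(16LR^2)$, define $\Lambda$ by (2.2), and put $V=\sigma^2+B^2D^2+(L^2+B^2)R^2/\Lambda$. Choose
$$\gamma=\frac{\Lambda\tau}L,\qquad K=\Big\lceil\frac{D^2}{\tau^2R^2}\Big\rceil,\qquad b=\Big\lceil\frac{48\Lambda^2V}{L^2R^2}\Big\rceil.\tag{B.1}$$
The standing bound on $\varepsilon$ gives $\tau\le1/16$ and $\tau R\le D/16$. Consequently,
$$\gamma L\le\frac{\log17}{16},\qquad\frac{48\gamma^2V}b\le\tau^2R^2,\qquad\frac{48\gamma^2B^2}b\le\frac{\tau^2R^2}{D^2}\le\min\Big\{\frac2K,\frac1{256}\Big\}.\tag{B.2}$$

*One iteration.* Drop the index $k$, and write $z^+=z_{k+1}$ and $a_k=\mathbb E\|z_k-z^\star\|^2$. The two projections give
$$\langle z^+-z+\gamma\widehat g,z^\star-z^+\rangle\ge0,\qquad\langle w-z+\gamma g,v-w\rangle\ge0\quad(v\in Z).$$
Add these with $v=z^+$ and apply Young's inequality:
$$2\gamma\langle\widehat g,w-z^\star\rangle\le\|z-z^\star\|^2-\|z^+-z^\star\|^2+\gamma^2\|\widehat g-g\|^2-\|w-z\|^2.$$
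Conditioning on $(w,w')$, Lemma A.1 and the Minty condition give
$$\mathbb E\langle\widehat g,w-z^\star\rangle\ge\frac{\mathbb EW_G(w,w')}\Lambda-\tau\,\mathbb E\langle\widehat g,w-w'\rangle.$$
The choice $v=w'$ gives $\gamma\langle g,w-w'\rangle\le R\|w-z\|$. Therefore
$$2\gamma\tau\langle\widehat g,w-w'\rangle\le2\tau R\big(\gamma\|\widehat g-g\|+\|w-z\|\big)\le\gamma^2\|\widehat g-g\|^2+\tfrac12\|w-z\|^2+3\tau^2R^2.$$
Combining the last three displays yields
$$a_{k+1}+\frac{2\gamma}\Lambda\mathbb EW_G(w,w')\le a_k+2\gamma^2\mathbb E\|\widehat g-g\|^2-\tfrac12\mathbb E\|w-z\|^2+3\tau^2R^2.\tag{B.3}$$

*The error term.* Let $\bar t=\frac1b\sum_jt_j$ and $\bar G=\frac1b\sum_jG(w+t_j(w'-w))$. Then
$$\|\bar G-G(z)\|\le L(\|w-z\|+R\bar t),\qquad\mathbb E\bar t^{\,2}\le\Lambda^{-2}+(2\Lambda b)^{-1}.$$
Assumption 2 gives
$$b\,\mathbb E\|g-G(z)\|^2\le\sigma^2+B^2\mathbb E\|z-z_0\|^2,$$
$$b\,\mathbb E\|\widehat g-\bar G\|^2\le\sigma^2+3B^2\Big(\mathbb E\|z-z_0\|^2+\mathbb E\|w-z\|^2+\frac{R^2}{2\Lambda}\Big).$$
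Split $\widehat g-g$ into these three differences and use $\mathbb E\|z-z_0\|^2\le2a_k+2D^2$. We obtain
$$\mathbb E\|\widehat g-g\|^2\le\Big(6L^2+\frac{9B^2}b\Big)\mathbb E\|w-z\|^2+\frac{6L^2R^2}{\Lambda^2}+\frac{24(V+B^2a_k)}b.$$

*Summation.* By (B.2), $2\gamma^2(6L^2+9B^2/b)\le1/2$. Thus (B.3) implies
$$a_{k+1}+\frac{2\tau}L\mathbb EW_G(w_k,w_k')\le\Big(1+\frac2K\Big)a_k+16\tau^2R^2.$$
Lemma A.2 gives
$$\mathbb EW_G(w_{\hat k},w'_{\hat k})\le\tfrac12(e^2+16)\tau LR^2\le\varepsilon.$$
Given $w_{\hat k}$, the point $w'_{\hat k}$ has the law of a fresh call to $\mathcal D$. The algorithm uses $K$ deviations and $2Kb$ samples, which are the stated bounds. The claim on the gap follows from (1.4). ∎

**Proof of Corollary 2.3.** We may assume $L\ge1$ and $\varepsilon\le1$. Take $R=\sqrt m$ and $D=\sqrt{nm}$. The variance on $Z$ is at most $s^2=\sigma^2+B^2D^2$.

To compute a response of player $i$, use the grid of spacing $1/h$ in $[0,1]^m$, which has $P=(h+1)^m$ points. At a minimizer of $f_i(\cdot,z_{-i})$, the partial derivatives in the interior coordinates vanish. Rounding these coordinates to the grid therefore costs at most $Lm/(8h^2)$.

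For each deviation $z'$ on the grid, estimate its gain by
$$\frac1Q\sum_{j=1}^Q\big\langle\widetilde G\big(z+\tfrac jQ(z'-z)\big),z-z'\big\rangle.$$
The root mean square error is at most $\Delta=Lm/Q+s\sqrt{m/Q}$. Selecting the largest estimate loses at most $2\sqrt P\Delta$ in expectation. Thus polynomially large $h$ and $Q$ give an $\varepsilon/(2n)$-best response. Apply Theorem 2.1 with accuracy $\varepsilon/(2n)$. ∎

## C Proofs for Section 3

Put $A=1+\eta^2B^2$. The next lemma is a version of the estimators in [3, 4, 7], proved here in the form we need.

**Lemma C.1.** *Let $p\in Z$, $K\ge1$ and $\nu\in(0,1]$. Put $s^2=\sigma^2+B^2\|p-z_0\|^2$ and $S^2=\|F(p)\|^2+s^2/A$. With $O(\kappa^3A\nu^{-1}\log^2(2K/\nu))$ expected sfo calls, one can compute $\widehat F$ such that*
$$K\|\mathbb E\widehat F-F(p)\|^2+2\,\mathbb E\|\widehat F-F(p)\|^2\le\nu S^2.$$

*Proof.* Let $b_0=\lceil128\kappa^2A\rceil$, $m=\lceil2\kappa\rceil$ and $w^0=p$. Obtain $w^l$ from $w^{l-1}$ by $m$ steps of
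$$w\leftarrow\operatorname{prox}_{\eta r}(p-\eta\widehat G(w)),$$
where $\widehat G$ averages $2^lb_0$ fresh samples.

Let $\Delta=(\mathbb E\|w-J(p)\|^2)^{1/2}$. Nonexpansiveness of the proximal map and Assumption 2 show that one step gives
$$\Delta^+\le\eta L\Delta+\frac{\eta\,(s+\eta B\|F(p)\|+B\Delta)}{\sqrt{2^lb_0}}\le\Big(1-\frac1{2\kappa}\Big)\Delta+\frac{\eta S\,2^{-l/2}}{8\kappa}.$$
Here we used $s+\eta B\|F(p)\|\le\sqrt{2A}\,S$. Hence the errors of consecutive levels satisfy $\Delta_l\le\Delta_{l-1}/e+\eta S2^{-l/2}/4$. Since $\Delta_0\le\eta S$, induction gives $\Delta_l\le\eta S2^{-l/2}$. So $F^l=(p-w^l)/\eta$ satisfies
$$F^0=0,\qquad \mathbb E\|F^l-F(p)\|^2\le2^{-l}S^2.$$

Let $Q=\lceil\log_2(2(K+2)/\nu)\rceil$, and draw $I\ge1$ with $\Pr(I=l)=2^{-l}$. Set $Y=2^I(F^I-F^{I-1})$ if $I\le Q$, and $Y=0$ otherwise. Then $\mathbb EY=\mathbb EF^Q$ and $\mathbb E\|Y\|^2\le6QS^2$, and the expected cost of $Y$ is at most $2Qmb_0$.

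Let $\widehat F$ average $\lceil24Q/\nu\rceil$ independent copies of $Y$. The left side of the claim is at most $(K+2)2^{-Q}S^2+\nu S^2/2\le\nu S^2$. ∎

**Proof of Theorem 3.1.** Put $V=\sigma^2+B^2(D^2+R^2)$. With $\Lambda$ as in (2.2), choose
$$\tau=\frac{\beta\varepsilon}{R^2},\qquad\gamma=\frac\beta3,\qquad K=\Big\lceil\frac{27\Lambda D^2}{\beta\varepsilon}\Big\rceil,\qquad\frac1\nu=1+\frac{3K\gamma^2V}{AD^2}.\tag{C.1}$$
Write $a_k=\mathbb E\|z_k-z^\star\|^2$, $F_k=F(p_k)$ and $W_k=W_F(z_k,z_k')$. Let $S_k$ be the quantity $S$ at $p_k$, and let $\zeta_k$ be the conditional bias of $\widehat F_k$. Then
$$-2\gamma\langle\zeta_k,z_k-z^\star\rangle\le\|z_k-z^\star\|^2/K+K\gamma^2\|\zeta_k\|^2.$$
Expanding the update and applying Lemma C.1 gives
$$a_{k+1}\le\Big(1+\frac1K\Big)a_k-2\gamma\,\mathbb E\langle F_k,z_k-z^\star\rangle+2\gamma^2\mathbb E\|F_k\|^2+\nu\gamma^2\mathbb ES_k^2.$$
By Lemma A.1, (3.1) and Young's inequality,
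$$\mathbb E\langle F_k,z_k-z^\star\rangle\ge\frac{\mathbb EW_k}\Lambda+\frac\beta2\mathbb E\|F_k\|^2-\frac{\tau^2R^2}{2\beta}.$$
Moreover, $\|p_k-z_0\|^2\le3(R^2+\|z_k-z^\star\|^2+D^2)$. The choice of $\nu$ therefore gives
$$\nu\gamma^2\mathbb ES_k^2\le\gamma^2\mathbb E\|F_k\|^2+(D^2+a_k)/K.$$
Since $\gamma\beta=3\gamma^2$, the terms in $\|F_k\|^2$ cancel. We are left with
$$a_{k+1}+\frac{2\gamma}\Lambda\mathbb EW_k\le\Big(1+\frac2K\Big)a_k+\frac{D^2}K+\frac{\tau^2R^2}3.$$
Lemma A.2 and $\Lambda\tau\le1$ yield
$$\mathbb EW_{\hat k}\le\frac{3(e^2+1)\Lambda D^2}{2\beta K}+\frac{\Lambda\tau^2R^2}{2\beta}\le\varepsilon.$$
The expected number of samples is $\widetilde O(\kappa^3AK/\nu)$, and $AK/\nu=AK+O(\Lambda^2VD^2/\varepsilon^2)$. The claim on the gap follows from Fact A.3(1) and (1.4). ∎

## D Proofs for Section 4

**Proof of Theorem 4.1.** Let $\varrho=\varepsilon^2/(16M^2R)$, and note that $\varrho\le D$. Given $c\in\mathbb R^d$, we either stop with the required point or find $g\ne0$ such that
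$$\langle g,c-z^\star\rangle\ge\varrho\|g\|.\tag{D.1}$$
If $\|c-z_0\|>2D$, take $g=c-z_0$. Otherwise let $z=P_Z(c)$. If $\|c-z\|\ge\varrho$, take $g=c-z$.

In the remaining case, compute all players' responses at $z$. If each gains at most $\varepsilon$, return $z$. Otherwise, let $z'$ be a response of a player $i$ that gains more than $\varepsilon$, and put $\psi(t)=f_i(z)-f_i(z+t(z'-z))$.

Since $\|z-z_0\|\le2D$, we have $\|G\|\le M$ on the segment. Thus $\psi(t_0)\le\varepsilon/2$ for $t_0=\varepsilon/(2MR)$, and the average slope of $\psi$ on $[t_0,1]$ exceeds $\varepsilon/2$. Bisect this interval, keeping the half with larger average slope, until its length is at most $\varepsilon/(4LR^2)$. This takes $O(\Gamma)$ evaluations.

Since $\psi'$ is $LR^2$-Lipschitz, any $t$ in the final interval has $\psi'(t)\ge\varepsilon/4$. For $g=G(z+t(z'-z))$, inequality (2.1) gives
$$\langle g,z-z^\star\rangle\ge t\psi'(t)\ge\frac{\varepsilon^2}{8MR}\ge2\varrho\|g\|.$$
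Together with $\|c-z\|<\varrho$, this proves (D.1).

Start from the ball of radius $2D$ around $z_0$, and cut through the current center $c$ with the halfspace $\{p:\langle g,c-p\rangle\ge0\}$. By (D.1), the ball of radius $\varrho$ around $z^\star$ always survives. Each cut multiplies the volume by at most $1-1/e$ for the center-of-gravity method, and by at most $e^{-1/(2d+2)}$ for the ellipsoid method [9, Chapter 2]. Since $\log(2D/\varrho)=O(\Gamma)$, the procedure stops within the stated number of rounds. ∎

**Proof of Corollary 4.2.** Again assume $L\ge1$ and $\varepsilon\le1$. Take $R=2$ and $D=2\sqrt n$. The linear and quadratic coefficients of $f_i(\cdot,z_{-i})$ are determined by its gradients at $0$ and at the coordinate vectors. A quadratic can be minimized over a ball to accuracy $\delta$ in time polynomial in the dimension and in the logarithms of $1/\delta$ and of the coefficient bound [27]. Apply the ellipsoid version of Theorem 4.1 with both accuracies equal to $\varepsilon/(2n)$. ∎

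## E Proofs for Section 5

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$.

Let $\mathcal U_k\subset\mathbb R^k$ be a set of at least $e^{k/8}$ unit vectors with pairwise distances at least $1$. To obtain it, greedily choose sign vectors at Hamming distance at least $k/4$, and normalize. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-k/8}$ of the cube.

In both theorems, $z_0=0$, and we arrange that
$$\eta\sup_Z\|G\|^2\le\varepsilon/16.\tag{E.1}$$
By Fact A.3(3), $|f_\eta-f|\le\varepsilon/32$. Hence $(\varepsilon/16)$-best responses for $f$ are $(\varepsilon/8)$-best responses for $f_\eta$. Also, $\operatorname{Gap}_R\ge2\varepsilon$ implies $\operatorname{Gap}_R^\eta>\varepsilon$. So it suffices to work with $f$.

### E.1 Proof of Theorem 5.1

*The instance.* For a small absolute constant $c_1$, set
$$\lambda=c_1\min\{LR,\sqrt{\varepsilon/\eta}\},\qquad a=\frac{4\varepsilon}\lambda,\qquad T=\big\lfloor\min\{d/2,\ D^2/a^2\}\big\rfloor.$$
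Since $\lambda\ge c_1\sqrt{L\varepsilon}$, suitable $c$ and $C$ ensure $a\le R/2$ and $T\ge16$. Let $X$ be the ball of radius $R/2$ in $\mathbb R^{d-T}$, and let $Y=[-a,a]^T$.

Draw independent uniform signs $s_1,\dots,s_T$. Independently, draw $u_1,\dots,u_T$ from $\mathcal U_{d-T}$ without replacement. Define
$$p_i(x)=\tfrac2R\big(10\langle x,u_i\rangle-9\|x\|\big),\qquad q_i(y)=a-s_iy_i\in[0,2a],$$
$$f(x,y)=\lambda\sum_{i=1}^T\chi(p_i)\big(a/2-q_ip_i\big).$$
We have $p_i\le2\|x\|/R\le1$, and $p_i=1$ at $x=Ru_i/2$.

If $p_i>0$, the angle between $x$ and $u_i$ is less than $\pi/6$. These cones are disjoint for distinct elements of $\mathcal U_{d-T}$. So at most one summand is active near any point, and none is active when $\|x\|<R/16$. It follows that $\|\nabla f\|=O(\lambda)$ and $\|\nabla^2f\|=O(\lambda/R)$ on $Z$. For small $c_1$, the operator $G$ is $L$-Lipschitz and (E.1) holds.

Let $z^\star=(0,as)$, so that $\|z^\star\|\le D$. Since $p_i$ is positively homogeneous,
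$$\langle G(z),z-z^\star\rangle=\lambda\sum_ip_i\chi'(p_i)\big(a/2-q_ip_i\big)\ge0.$$
The inequality holds because $\chi'(p_i)\neq0$ forces $1/8\le p_i\le1/4$.

*Best responses.* If $p_i(x)>0$ for some $i$, the second player sets $y_i=as_i$ and keeps the other coordinates. Otherwise it stays at $y$. This is an exact best response of length at most $R$, and its value is nonnegative.

For the first player, scan the indices in order of decreasing $|y_i|$, breaking ties by index. Stop at the first $i$ with $\operatorname{sign}(y_i)\ne s_i$, where $\operatorname{sign}(0)=1$. This index maximizes $q_i$, and $q_i\ge a$. Thus $Ru_i/2$ is an exact best response, with value at most $-\lambda a/2=-2\varepsilon$. If the scan finds no wrong sign, return any best response.

In particular, $\operatorname{Gap}_R(x,y)\ge2\varepsilon$ unless all signs of $y$ are correct.

*Information.* We use a string-guessing argument, as in [8]. Call an index *revealed* once it has been scanned, and disclose $(s_i,u_i)$ at that time. Consider an ideal oracle that answers evaluations and second-player responses using only the revealed summands.

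Given the ideal history, the unrevealed signs are independent and uniform, and each unrevealed $u_i$ is uniform among the unused vectors. This has two consequences. First, each scan reveals at most two new indices in expectation. Second, a query lies in an unrevealed cone with probability at most $T/(e^{d/16}-T)$. The real and ideal runs agree until such a query occurs.

Suppose the algorithm uses at most $K$ responses and $N\le e^{d/32}$ evaluations. If its output has all signs correct, one further scan reveals every index. By Markov's inequality, the success probability is at most
$$\frac{2(K+1)}T+\frac{(N+K)T}{e^{d/16}-T}.$$
For $K\le T/16$ and $d\ge C$, this is less than $1/2$. Substituting the value of $T$ completes the proof. ∎

### E.2 Proof of Theorem 5.2

*The instance.* For a large absolute constant $C_1$, set
$$\bar R=R/2,\qquad\ell=C_1\sqrt{\varepsilon/L},\qquad\Lambda_0=\log(\bar R/\ell),\qquad\mu=4\varepsilon/\Lambda_0.$$
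Taking $c$ small ensures that $\ell\le D$, that $\Lambda_0\ge\frac14\log(LR^2/\varepsilon)$, and that $\Lambda_0$ exceeds any prescribed absolute constant. For $|s|\le\bar R$, let
$$\varphi(s)=\frac\mu2\log\frac{\ell^2+\bar R^2}{\ell^2+s^2}.$$
Direct calculation gives
$$0\le\varphi\le6\varepsilon,\qquad s\varphi'(s)\ge-\mu,\qquad|\varphi'|\le\mu/\ell,\qquad|\varphi''|\le\mu/\ell^2.$$
Also $\varphi(\pm\bar R)=0$, and $\varphi(s)\ge2\varepsilon$ when $|s|\le\ell$.

The first player chooses $x=(Dv/2,s)$, where $v\in\mathbb R\times\mathbb R^{d-3}$, $\|v\|\le2$ and $|s|\le\bar R$. The second player chooses $y\in[-\bar R,\bar R]$. Let $e_0$ be the first coordinate vector for $v$, and let $v_0=\langle v,e_0\rangle$. Draw $u$ uniformly from $\mathcal U_{d-3}$, placed orthogonally to $e_0$, and set $v^\star=e_0+u$. Define
$$\Psi(v)=4\|v-e_0\|^2-8\chi(\|v\|^2)\langle v,u\rangle+C_2(v_0-1)^2,$$
$$f(x,y)=\frac{2\varepsilon}{\ell\bar R}\,sy+\chi(\|v-v^\star\|^2)\,\varphi(s)+\mu\Psi(v).$$

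*The Minty condition.* For a large absolute constant $C_2$, we claim that
$$\langle\nabla\Psi(v),v-v^\star\rangle\ge\chi(\|v-v^\star\|^2).\tag{E.2}$$
If $\|v\|\ge1/2$, then $\Psi=4\|v-v^\star\|^2-4+C_2(v_0-1)^2$. The claim follows from $\chi(q)\le8q$ for $q\ge0$. If $\|v\|<1/2$, the last term of $\Psi$ contributes at least $C_2/2$, and the other contributions are bounded by an absolute constant. This proves (E.2).

Let $z^\star=(Dv^\star/2,0,0)$, so that $\|z^\star\|\le D$. The bilinear term cancels in $\langle G(z),z-z^\star\rangle$. With $q=\|v-v^\star\|^2$, we get
$$\langle G(z),z-z^\star\rangle=\chi(q)s\varphi'(s)+2q\chi'(q)\varphi(s)+\mu\langle\nabla\Psi(v),v-v^\star\rangle\ge0.$$
On $Z$, we have $\|\nabla f\|=O(\varepsilon/\ell)$ and $\|\nabla^2f\|=O(\varepsilon/\ell^2)$, with constants independent of $C_1$. For large $C_1$, the operator $G$ is $L$-Lipschitz and (E.1) holds.

*Best responses.* The second player's exact response is $\bar R\operatorname{sign}(s)$. Let the first player keep $v$ and replace $s$ by $-\bar R\operatorname{sign}(y)$. This minimizes the first two terms of $f$ simultaneously. Its error is therefore at most $2\mu\sup|\Psi|$, which is at most $\varepsilon/16$ for large $\Lambda_0$. Neither response depends on $u$.

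Outside the region $\mathcal C_u=\{z:\|v-v^\star\|<1/2\}$, these responses show that
$$\operatorname{Gap}_R(z)\ge2\varepsilon|s|/\ell+\varphi(s)\ge2\varepsilon.$$
The regions $\mathcal C_u$ are pairwise disjoint.

*Noise.* We use a Bernoulli oracle, as in [6]. Let $H_u(z)$ be the gradient of $-8\mu\chi(\|v\|^2)\langle v,u\rangle$ with respect to $z$. Then $\|H_u\|\le C_3\mu/D$ for an absolute constant $C_3$, and $H_u(z)=0$ when $\|z\|^2\le D^2/32$. We may assume $N_\star>0$. Set
$$\theta=\min\Big\{1,\ \frac{32C_3^2\mu^2}{D^2(\sigma^2+B^2D^2)}\Big\},\qquad\widetilde G=G+\Big(\frac\xi\theta-1\Big)H_u,\qquad\xi\sim\operatorname{Bernoulli}(\theta).$$
This oracle is unbiased. Its variance is at most $(\sigma^2+B^2D^2)/32$, and is zero when $\|z\|^2\le D^2/32$. So Assumption 2 holds.

When $\xi=0$ and $z\notin\mathcal C_u$, the answer equals a fixed field that does not depend on $u$. Run the algorithm against this field with a budget of $N$ sfo calls. Its sfo queries and its output are independent of $u$. Hence one of them lies in $\mathcal C_u$ with probability at most $(N+1)/|\mathcal U_{d-3}|$.

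If none does and all $\xi$ vanish, the real run is identical and fails. Success therefore requires
$$N\theta+\frac{N+1}{|\mathcal U_{d-3}|}\ge\frac12.$$
Since $1/\theta=\Omega(N_\star)$ and $d\ge C\log(2+N_\star)$, this forces $N\ge cN_\star$. ∎

### E.3 The example in Remark 5.3

Let $x=(v,s)$ and $y=(v',s')$, with $v,v'$ in the unit ball of $\mathbb R^k$ and $s,s'\in[0,2\pi]$. For a uniform $u\in\mathcal U_k$, set
$$f(x,y)=\chi(\|v-u\|^2)\,\chi(\|v'-u\|^2)\cos(s-s').$$
The points $(0,\ s'+\pi\bmod2\pi)$ and $(0,s)$ are exact best responses, and they do not depend on $u$. The duality gap equals $\chi(\|v-u\|^2)+\chi(\|v'-u\|^2)$, which vanishes at $v=v'=u$.

A gap below $1$ requires $\|v-u\|<1/2$. Evaluations do not depend on $u$ until $v$ or $v'$ comes within distance $1/2$ of it. By the coupling argument of Appendix E.2, an algorithm with $N$ evaluations reaches a gap below $1$ with probability at most $2(N+1)e^{-k/8}$. ∎
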